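\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Level repulsion and the multifractal symmetry $q\to1-q$ : \\
exact relations for Anderson models and for matrices with Cauchy site energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For random Hamiltonians on $N$ sites, we relate the Inverse Participation Ratios $Y_q$ of the eigenvectors to the statistics of small level spacings. Two families are treated: the nearest-neighbour Anderson model on a torus of any dimension (for instance with box or Gaussian disorder of any strength, at energies inside the spectrum), and arbitrary hopping matrices with absolute row sums at most $N^{o(1)}$ and Cauchy site energies. We prove that one half of the symmetry of Mirlin, Fyodorov, Mildenberger and Evers always holds in these models: $\overline{Y_q}\le N^{1-2q+o(1)}\overline{Y_{1-q}}$ for $0<q<\frac12$. Equality holds if the levels repel and $Y_{1-q}$ is self-averaging. If the exponents $\tau(q)$ exist near $[0,1]$ and are differentiable at $0$ and $1$, repulsion sets in at the energy scale $N^{-(\tau'(0)+\tau'(1))/2+o(1)}$. Under this regularity assumption and self-averaging, the symmetry on $0\le q\le1$ is therefore equivalent to level repulsion. Without either assumption, the Strong Multifractality spectrum is a lower bound on the dimensions $D(q)$ whenever the levels repel, and an upper bound whenever $D(q)=0$ for $q>\frac12$. We do not prove that repulsion, regularity or self-averaging hold at a mobility edge.
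\end{abstract}

\maketitle

\section{Introduction}

The spatial structure of a normalized eigenvector $\psi$ of a disordered system with $N$ sites is encoded in the Inverse Participation Ratios (I.P.R.) and in the exponents of their averages \cite{review},
\begin{equation}
Y_q=\sum_{x=1}^N|\psi(x)|^{2q},\qquad \overline{Y_q}=N^{-\tau(q)+o(1)},\qquad \tau(q)=(q-1)D(q).
\label{deftau}
\end{equation}
Mirlin, Fyodorov, Mildenberger and Evers \cite{mfme} predicted that, at every Anderson transition in the Wigner--Dyson classes,
\begin{equation}
\tau(q)-\tau(1-q)=2q-1 .
\label{symmetry}
\end{equation}
Their argument rests on a symmetry of the local density of states in the nonlinear sigma model \cite{ldos}, later traced to a Weyl group \cite{weyl}. The passage to individual eigenvectors of a microscopic Hamiltonian relies on scaling and universality. Eq.~\eqref{symmetry} has been tested numerically in three dimensions \cite{numerics} and perturbatively in critical matrix ensembles \cite{bg}. Rigorous results on fractal eigenvectors exist for special models such as the Rosenzweig--Porter ensemble \cite{rp}.

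The simplest non-ergodic solution of Eq.~\eqref{symmetry} is the Strong Multifractality spectrum
\begin{equation}
D^{\rm str}(q)=\frac{1-2q}{1-q}\quad{\rm for}\ 0<q<\tfrac12,\qquad D^{\rm str}(q)=0\quad{\rm for}\ q\ge\tfrac12 .
\label{strong}
\end{equation}
In a perturbative study of L\'evy matrices, Monthus \cite{monthus} obtained localized eigenvectors with
\begin{equation}
\tau(q)=\min\left(\frac q{q_c}-1,\,0\right).
\label{linear}
\end{equation}
This violates Eq.~\eqref{symmetry} unless $q_c=\frac12$. At finite energy, her calculation reaches $q_c=\frac12$ exactly when the hybridization with the consecutive level becomes of order one. She also observed that Eq.~\eqref{strong} terminates the localized phase of several unrelated models, including that of \cite{kkca}. This suggests that the symmetry is a statement about consecutive levels, which should be provable without any field theory.

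We establish such a statement for the Anderson model on a torus, and for hopping matrices with row sums at most $N^{o(1)}$ and Cauchy site energies. In these models, for $0\le q\le1$, one inequality in Eq.~\eqref{symmetry} is unconditional. If the I.P.R. are self-averaging and $\tau$ is regular, equality holds if and only if the levels repel. Under the same regularity assumption, the defect of the symmetry at $q=0$ gives the scale below which they repel. Like the scaling relations of percolation theory, these results connect properties of a critical point without constructing it. Level repulsion at the three-dimensional mobility edge is well supported numerically \cite{shklovskii}, but it is not proved here. L\'evy matrices themselves lie outside our two families.

The mechanism involves one site at a time. Suppose that an eigenvector has weight $K^{-2}$ at the site $x$. Varying the site energy $V_x$ moves its level with velocity $K^{-2}$, until it meets the next level in an avoided crossing of some width $t$. Once $V_x$ is far from resonance, that next level has weight about $t^2K^2$ at $x$. The product of the two weights is $t^2$. Level repulsion forces $t\approx1/N$, so the weights $N^{-\gamma}$ and $N^{-(2-\gamma)}$ are paired, as Eq.~\eqref{symmetry} requires.

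Several ingredients have precedents. Averaging over one site energy produces a similar symmetry on the Bethe lattice \cite{act}, and it underlies \cite{sw} and the resonant delocalization of \cite{aw}. Fyodorov and Mirlin \cite{fm97} explained the repulsion of sparse eigenstates by their strong overlap. Other conjectured links between levels and eigenvectors concern the spectral compressibility \cite{compress}, which probes many level spacings, whereas we study the smallest ones.

Section \ref{sec_results} defines the models and states the theorems. Section \ref{sec_site} analyses the dependence on one site energy, and Section \ref{sec_tune} shows that sites can be tuned to resonance. The I.P.R. are estimated in Section \ref{sec_ipr}, and the scale of repulsion is computed in Section \ref{sec_scale}. Section \ref{sec_strong} treats Strong Multifractality, and Section \ref{sec_conclusion} concludes.

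\section{Models and statement of the results}
\label{sec_results}

\subsection{Models and notations}

We consider $N\times N$ Hermitian matrices $H=A+V$. The matrix $V$ is diagonal, with independent entries $V_x$ of a fixed density $\rho$. Eigenvalues are observed in a deterministic interval $I=I_N$ contained in a fixed compact set $\mathcal K$, with
\begin{equation}
|I|\ge N^{-1+c_0}\qquad\text{for some fixed }c_0>0 .
\end{equation}
The window may thus shrink onto a mobility edge. Throughout the paper, one of the following holds.

\medskip
{\bf (A) Anderson model.} The sites form the torus $(\mathbb Z/L\mathbb Z)^d$ with $N=L^d$, and $A$ is its adjacency matrix. The density $\rho$ is bounded, has moments of all orders, and satisfies $\rho\ge\rho_0>0$ on an open interval $J$ with $\mathcal K\subset J+(-2d,2d)$.

\medskip
{\bf (C) Cauchy site energies.} Here $\rho(v)=W/[\pi(W^2+v^2)]$ with $W>0$. The matrix $A$ is deterministic, or random and independent of $V$. It satisfies $\max_x\sum_y|A_{xy}|\le a_N$ for some deterministic $1\le a_N=N^{o(1)}$.

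\medskip
Family (C) contains all graphs of bounded degree, as well as critical hopping $|A_{xy}|\le C(1+|x-y|)^{-d}$.

Limits are taken along any sequence $N\to\infty$, and estimates are meant for large $N$. The constants $C,c>0$ may depend on the fixed data and on fixed exponents, but not on $N$.

Let $E_k,\psi_k$ be the eigenvalues and normalized eigenvectors of $H$, and let $g_k=\min_{l\ne k}|E_l-E_k|$. The spectra of $H$ and of its principal submatrices are almost surely simple, since their discriminants are nonzero polynomials in $V$. For a quantity $F_k$ attached to the $k$-th eigenstate, we write
\begin{equation}
\cS[F]=\EE\sum_{k:\,E_k\in I}F_k,\qquad \cN=\cS[1],\qquad \overline F=\cS[F]/\cN .
\end{equation}
We use the estimates of Wegner and Minami and their extension \cite{wegner,minami}. For any Hermitian $A$, the number $n_B$ of eigenvalues of $H$ in an interval $B$ satisfies
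\begin{equation}
\EE\,[\,n_B(n_B-1)\cdots(n_B-m+1)\,]\le(\pi\|\rho\|_\infty N|B|)^m\qquad(m\ge1).
\label{minami}
\end{equation}
The same bound applies to principal submatrices.

\subsection{Level repulsion, self-averaging and typical exponents}

The frequency of small spacings is measured by
\begin{equation}
R(\delta)=\frac{\overline{\one\{g\le\delta\}}}{N\delta}.
\end{equation}
For independent levels, $R(\delta)$ is of order one when $\delta\ll1/N$. For Wigner--Dyson statistics it behaves as $(N\delta)^\beta$ with $\beta>0$, and the same is expected at Anderson transitions \cite{review,shklovskii}. We only need a version at the level of exponents. We say that \emph{the levels repel} if
\begin{equation}
\text{for every $\kappa>1$ there is $c>0$ such that }R(N^{-\kappa})\le N^{-c}.
\label{LR}
\end{equation}
We say that $Y_p$ is \emph{self-averaging} if
\begin{equation}
\overline{Y_p^{\,m}}\le N^{o(1)}\left(\overline{Y_p}\right)^m\qquad\text{for every fixed integer }m\ge1 .
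\label{SA}
\end{equation}
This will only be assumed for $\frac12<p<1$. It is a moment form of the expected scale invariance of the distribution of $Y_p/\overline{Y_p}$ \cite{em}.

Finally, write $|\psi_k(x)|^2=N^{-\gamma_k(x)}$. We say that \emph{the exponents $\gamma_0,\gamma_1\in\mathbb R$ exist} if for every $\epsilon>0$ there is $c>0$ such that
\begin{align}
\overline{N^{-1}\textstyle\sum_x\one\{|\gamma(x)-\gamma_0|>\epsilon\}}&\le N^{-c},\label{g0}\\
\overline{\textstyle\sum_x|\psi(x)|^2\,\one\{|\gamma(x)-\gamma_1|>\epsilon\}}&\le N^{-c}.\label{g1}
\end{align}
Thus $\gamma_0$ describes a typical site, and $\gamma_1$ describes the sites that carry the norm.

\subsection{Main theorems}

\begin{theorem}\label{thm_upper}
In the models (A) and (C), for every $0<q<\frac12$,
\begin{equation}
\overline{Y_q}\le N^{1-2q+o(1)}\,\overline{Y_{1-q}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm_lower}
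In the models (A) and (C), suppose that the levels repel, and let $0<q<\frac12$. Then $\overline{Y_q}\ge N^{1-2q-o(1)}$. If in addition $Y_{1-q}$ is self-averaging, then
\begin{equation}
\overline{Y_q}=N^{1-2q+o(1)}\,\overline{Y_{1-q}} .
\end{equation}
\end{theorem}

These two theorems do not require any exponent to exist. The next one gives the converse direction.

\begin{theorem}\label{thm_scale}
In the models (A) and (C), suppose that $\gamma_0$ and $\gamma_1$ exist, and put $\kappa_*=(\gamma_0+\gamma_1)/2$. Then:

(i) $\kappa_*\ge1$;

(ii) for every $\kappa>\kappa_*$ there is $c>0$ with $R(N^{-\kappa})\le N^{-c}$;

(iii) for every $1<\kappa<\kappa_*$ one has $R(N^{-\kappa})=N^{o(1)}$.
\end{theorem}

In words, the scale of level repulsion is the geometric mean of the weight of a typical site and the weight of a norm-carrying site.

\begin{theorem}\label{thm_equiv}
In the models (A) and (C), suppose that $\tau(q)$ exists and is finite in a neighbourhood of $[0,1]$, and that it is differentiable at $0$ and $1$. Suppose also that $Y_p$ is self-averaging for all $\frac12<p<1$. Then the following are equivalent:

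(i) the levels repel;

(ii) $\tau(q)-\tau(1-q)=2q-1$ for all $0\le q\le1$;

(iii) $\tau'(0)+\tau'(1)=2$.
\end{theorem}

\section{Dependence on a single site energy}
\label{sec_site}

\subsection{Self-energy and spectral averaging}

Fix a site $x$, and fix everything except $v=V_x$. We then write $H_v$ for the matrix. Let $H^{(x)}$ be the submatrix without $x$, with eigenvalues $e_j$ and normalized eigenvectors $u_j$. Put $a=(A_{yx})_{y\ne x}$ and $b_j=|\langle u_j|a\rangle|^2$. For real $E\notin\{e_j\}$, define
\begin{equation}
\sigma_x(E)=E-A_{xx}+\sum_j\frac{b_j}{e_j-E},\qquad
K_x(E)^2=\sigma_x'(E)=1+\sum_j\frac{b_j}{(e_j-E)^2}.
\end{equation}
Then $K_x$ is the norm of the vector $\phi_x$ which equals $1$ at $x$ and $-(H^{(x)}-E)^{-1}a$ elsewhere. None of these objects depends on $v$. We drop the index $x$ when it is fixed.

With $G=(H_v-E)^{-1}$, the Schur complement formula gives
\begin{equation}
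\det(H_v-E)=(v-\sigma(E))\prod_j(e_j-E),\qquad G|x\rangle=\frac{\phi_x}{v-\sigma(E)} .
\label{schur}
\end{equation}
The eigenvalues of $H_v$ are therefore of two kinds. The solutions of $\sigma(E)=v$ have weight $|\psi(x)|^2=K(E)^{-2}$. The points $e_j$ with $b_j=0$ have weight zero.

Changing variables from $v$ to $E$ on each branch of $\sigma$ gives the spectral averaging formula \cite{sw}. For every $F\ge0$,
\begin{equation}
\int dv\,\rho(v)\sum_k|\psi_k(x)|^2F(H_v,E_k)=\int dE\,\rho(\sigma(E))\,F(H_{\sigma(E)},E).
\label{average}
\end{equation}
In particular, for $0\le s<1$,
\begin{equation}
\cS[Y_{1-s}]=\sum_x\int_I\EE\left[\rho(\sigma_x)K_x^{2s}\right]dE .
\label{averageY}
\end{equation}
We denote by $g(E)$ the distance from $E$ to the rest of the spectrum of $H_{\sigma(E)}$.

\subsection{Hybridization with the nearest level}

Given $E$, let $e$ be the nearest of the points $e_j$, and let $b$ be the corresponding $b_j$. Put
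\begin{equation}
\ell=|e-E|,\qquad t=\frac{\sqrt b}{K(E)}\le\ell .
\end{equation}
By interlacing, $g(E)\ge\ell$. A \emph{cell} is a maximal open interval on which $e$ and the sign of $e-E$ are constant. The function $\sigma$ is smooth and increasing on each cell.

\begin{lemma}\label{lem_cell}
Let $E$ belong to a cell and let $K=K(E)$. Let $E'$ lie between $E$ and $e$, at distance $u\in(0,\ell]$ from $e$.

(a) One has $K(E')\ge K/2$ and $|\sigma(E')-\sigma(E)|\le K^2\ell^2/u$. If no other $e_i$ lies within $\lambda$ of $e$, then also
\[
|\sigma(E')-\sigma(E)|\le K^2\left(t^2/u+\ell+\ell^2/\lambda\right).
\]

(b) If $u\ge2t$, then $g(E')\le5u$.

(c) If $b>0$, $K^2\ell\le1$ and $|\sigma(E')-\sigma(E)|\le1$, then $K(E')^{-2}\ge b/4$.
\end{lemma}

\begin{proof}
By reflection we may assume $E<e$. We use the divided difference
\begin{equation}
\sigma[E,E']=\frac{\sigma(E')-\sigma(E)}{E'-E}=1+\sum_i\frac{b_i}{(e_i-E)(e_i-E')} .
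\label{divided}
\end{equation}
Since $e$ is nearest to $E$, every $i$ satisfies
\begin{equation}
\frac12\le\frac{e_i-E}{e_i-E'}\le\frac\ell u .
\label{ratio}
\end{equation}

(a) The first two claims follow from Eqs.~\eqref{divided} and \eqref{ratio}. If $e$ is isolated, the ratio is at most $1+\ell/\lambda$ for $e_i\ne e$, while the pole $e$ contributes at most $b/u$ to $\sigma(E')-\sigma(E)$.

(b) Put $E''=e+4u$. It suffices to find an eigenvalue of $H_{\sigma(E')}$ in $[e,E'']$. If $b=0$, then $e$ is one. If another $e_i$ lies in $(e,E'']$, interlacing provides one. Otherwise, for $e_i\ne e$,
\[
0<(e_i-E')(e_i-E'')\le12\,(e_i-E)^2 ,
\]
because $|E''-E|\le5\ell$. Since $2t\le u\le\ell$, this gives
\[
\sigma[E',E'']\ge\frac1{12}\left(K^2-\frac b{\ell^2}\right)-\frac b{4u^2}\ge K^2\left(\frac1{16}-\frac1{16}\right)=0 .
\]
So $\sigma(E'')\ge\sigma(E')$. As $\sigma\to-\infty$ just to the right of $e$, it takes the value $\sigma(E')$ in $(e,E'']$.

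(c) If $u\ge\ell/2$, then $K(E')^2\le4K^2\le4/b$, because $bK^2\le K^4\ell^2\le1$. If $u<\ell/2$, then
\[
\frac b{\ell u}\le\sigma[E,E']\le\frac2\ell .
\]
Together with Eq.~\eqref{ratio}, this yields $K(E')^2\le(\ell/u)\,\sigma[E,E']\le2/u\le4/b$.
\end{proof}

Part (c) bounds the weight of the nearest level from below. The matching upper bound holds away from resonance.

\begin{lemma}\label{lem_detune}
To each index $j$ one can assign an eigenstate of $H_v$, each eigenstate being used at most twice, with the following property. For each $j$, with probability at least $\frac12$ over $v$, the assigned eigenstate has $|\psi(x)|^2\le Cb_j$ and an eigenvalue within $Cb_j$ of $e_j$.
\end{lemma}

\begin{proof}
If $b_j=0$, take the eigenvalue $e_j$. Otherwise let $\tilde\sigma(E)=\sigma(E)-b_j/(e_j-E)$ and $\Delta=v-\tilde\sigma(e_j)$. Since $\rho$ is bounded, $|\Delta|\ge c$ with probability at least $\frac12$.

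For $\Delta>0$, take the solution $e_j-u$ of $\sigma=v$ on the branch of $\sigma$ ending at $e_j$. As $\tilde\sigma$ increases on this branch, $b_j/u\ge\Delta$. Hence $u\le b_j/\Delta$ and $K^2\ge b_j/u^2\ge\Delta^2/b_j$. For $\Delta<0$, use the branch starting at $e_j$. Each branch has at most two ends.
\end{proof}

\section{Tuning a site to resonance}
\label{sec_tune}

Eq.~\eqref{average} only sees configurations in which $\sigma_x(E)$ is a likely value of $V_x$. Moments of $K_x$ may be dominated by rare events, so we must check that this restriction does not change them.

We fix a number $r\in(0,1]$ and a function $w\ge0$ such that
\begin{equation}
w(v)\le\rho(v')\qquad\text{whenever }|v'-v|\le r .
\label{defw}
\end{equation}
In (C), take $r=1$ and $w=c\rho$. In (A), take $r$ so small that every $E\in\mathcal K$ lies within $2d$ of some $v_0$ with $[v_0-3r,v_0+3r]\subset J$, and put $w(v)=\rho_0\one\{[v-r,v+r]\subset J\}$. Define
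\begin{equation}
Z_s=\sum_x\int_I\EE\left[w(\sigma_x)K_x^{2s}\right]dE\ \le\ \cS[Y_{1-s}] .
\label{defZ}
\end{equation}

\begin{proposition}\label{prop_tune}
In the models (A) and (C), for $0\le s<\frac12$,
\begin{equation}
\cS[Y_{1-s}]+\sum_x\int_I\EE\,\big\|G(E)|x\rangle\big\|^{2s}dE\le N^{o(1)}Z_s .
\label{T1}
\end{equation}
Moreover, for every $\epsilon>0$ there is $c>0$ such that, for all $x$, $E\in I$ and $T>0$,
\begin{equation}
\PP(K_x>N^\epsilon T)\le N^\epsilon\,\EE\left[w(\sigma_x)\one\{K_x>T\}\right]+N^{-c}.
\label{T2}
\end{equation}
\end{proposition}

Taking $s=0$ and using Eq.~\eqref{minami}, we obtain in particular
\begin{equation}
N^{1-o(1)}|I|\le Z_0\le\cN\le CN|I| .
\label{dos}
\end{equation}

The proof occupies the rest of this section. In both families,
\begin{equation}
\EE\,|V_x-v|^{-\theta}\le C(1+|v|)^{-\theta}\qquad(v\in\mathbb R,\ 0\le\theta<1).
\label{neg}
\end{equation}
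For bounded $v$ this follows from $\|\rho\|_\infty<\infty$. For large $v$, only the region $|V_x-v|\le|v|/2$ needs attention. There one uses $\rho\le Cv^{-2}$ in (C), and H\"older's inequality with the moment assumption in (A).

\subsection{Case of Cauchy site energies}

Here $Z_s=c\,\cS[Y_{1-s}]$. Put $p=1-s$. By Eqs.~\eqref{schur} and \eqref{neg}, the average of $\|G|x\rangle\|^{2s}$ over $V_x$ is at most
\[
C(1+|\sigma_x|)^{-2s}K_x^{2s}\le C\rho(\sigma_x)(1+|\sigma_x|)^{2p}K_x^{2s}.
\]
By Eq.~\eqref{average}, the second term of Eq.~\eqref{T1} is thus at most
\[
C\,\cS\Big[\textstyle\sum_x(1+|V_x|)^{2p}|\psi(x)|^{2p}\Big].
\]
Now $V\psi_k=(E_k-A)\psi_k$, and $A$ has norm at most $a_N$ on $\ell^{2p}$ by the Schur test. The last expression is therefore at most $Ca_N^2\,\cS[Y_p]$, which proves Eq.~\eqref{T1}.

For Eq.~\eqref{T2} we use Lloyd's argument \cite{lloyd}. Let $\mu=\langle a|(H^{(x)}-E)^{-1}|a\rangle$ and $M>0$. When the site energies lie in the lower half-plane, ${\rm Im}\,\mu\ge0$, so $\mu/(\mu+iM)$ is bounded and analytic in them. Its Cauchy average equals its value at $V_y\equiv-iW$, where $|\mu|\le a_N^2/W$. Taking real parts gives
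\[
\EE\,\frac{\mu^2}{\mu^2+M^2}\le\frac{a_N^2}{WM}.
\]
Hence $|\sigma_x|\le N^{\epsilon/3}$ outside an event of probability $N^{-c}$. When this bound holds, $w(\sigma_x)\ge N^{-\epsilon}$. This proves Eq.~\eqref{T2}.

\subsection{Case of the Anderson model}

We condition on the disorder outside a cube of fixed size, and obtain bounds that are uniform in the conditioning.

\emph{Step 1: polynomials.} Let $Q\ne0$ be a polynomial in a fixed number of site energies, affine in each, with coefficients in a Euclidean space. Let $\|Q\|$ be the largest norm of a coefficient. Then
\[
\EE|Q|^\theta\le C\|Q\|^\theta\qquad\text{for every }\theta>-1 .
\]
For $\theta\ge0$ this follows from the moment assumption. For $\theta<0$, project on the direction of the largest coefficient, so that $Q$ is real. Write $Q=V_yQ_1+Q_0$. By Eq.~\eqref{neg}, the average over $V_y$ is at most $C\min(|Q_1|^\theta,|Q_0|^\theta)$, and one concludes by induction on the number of variables. For two such polynomials, H\"older's inequality gives
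\begin{equation}
\EE\left(\frac{|Q|}{|Q'|}\right)^\theta\le C\left(\frac{\|Q\|}{\|Q'\|}\right)^\theta\qquad(|\theta|<1).
\label{poly}
\end{equation}

\emph{Step 2: cofactors.} Fix $x$, $E\in I$ and the corresponding $v_0$. Almost surely, $E$ is not an eigenvalue of any principal submatrix of $H$. Let $\Lambda_n$ be the cube of radius $n$ around $x$. By truncating a plane wave, we find a fixed $n=n(r,d)$ and a unit vector $f$ supported in $\Lambda_{n-1}$ such that
\begin{equation}
\|(A+v_0-E)f\|<r .
\label{weylvec}
\end{equation}
Put $\Lambda=\Lambda_{n+2}$ and $\partial=\Lambda_{n+2}\setminus\Lambda_{n+1}$, and let $\cF$ be generated by the site energies outside $\Lambda$. The restriction of $G$ to $\Lambda$ is $(V_\Lambda+M)^{-1}$. Here $M$ is real symmetric and $\cF$-measurable, and it coincides with $A-E$ outside its $\partial\times\partial$ block $M_\partial$.

Let $\beta=|\det(M_\partial+i)|$. By the Cauchy--Binet formula, $\beta^2=\det(1+M_\partial^2)$ is the sum of the squares of all minors of $M_\partial$, including the empty one. So every minor of $M_\partial$ is at most $\beta$ in modulus, and every minor of $M$ is at most $C\beta$. On the other hand, expanding $\det(M_\partial+i)$ shows that some principal minor of $M_\partial$ is at least $2^{-|\partial|}\beta$ in modulus.

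Let $Q_{yy'}$ be the cofactors of $V_\Lambda+M$, viewed as polynomials in $V_\Lambda$. We claim that
\begin{equation}
c\beta\le\|Q_{yy'}\|\le C\beta\qquad(y,y'\in\Lambda_n).
\label{cofactor}
\end{equation}
The upper bound holds because the coefficients are minors of $M$, up to sign. For the lower bound, take a shortest path $\pi$ from $y$ to $y'$ in $\Lambda_n$. Differentiate $Q_{yy'}$ in all the variables of $\Lambda_{n+1}\setminus\pi$, which deletes these sites. The remaining matrix splits into a block on $\partial$ and a tridiagonal block on $\pi$, whose corner cofactor is $\pm1$. The derivative is thus $\pm\det(V_\partial+M_\partial)$. Its coefficients are the principal minors of $M_\partial$, and the claim follows.

We have $\phi_y(x)=Q_{xy}/Q_{yy}$. Also, the values of $\phi_x$ outside $\Lambda$ are $\cF$-measurable linear functions of its values inside. Hence $\mathbf Q=Q_{xx}\phi_x$ is a vector-valued polynomial as in Step 1. With the $\cF$-measurable quantity $\hat K=\|\mathbf Q\|/\|Q_{xx}\|$, Eqs.~\eqref{poly} and \eqref{cofactor} give
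\begin{equation}
\EE\big[(K_x/\hat K)^\theta\,\big|\,\cF\big]\le C\quad(|\theta|<1),\qquad
\EE\big[|\phi_y(x)|^{-1/2}\,\big|\,\cF\big]\le C\quad(y\in\Lambda_n).
\label{local}
\end{equation}

\emph{Step 3: some site of $\Lambda_n$ can be tuned.} We follow the idea of Wegner's lower bound on the density of states \cite{wegner,hm}. Fix the site energies outside $\Lambda_n$, and write the restriction of $G$ to $\Lambda_n$ as $(V_{\Lambda_n}+M_0)^{-1}$. Since $M_0f=(A-E)f$, Eq.~\eqref{weylvec} shows that $M_0+v_0$ has an eigenvalue in $(-r,r)$.

Let $U^-$ and $U^+$ be diagonal, with independent entries that are uniform in $[v_0-2r,v_0-r]$ and in $[v_0+r,v_0+2r]$ respectively. By the min-max principle, $M_0+U^-$ has more negative eigenvalues than $M_0+U^+$. Raise the entries from $U^-$ to $U^+$ one at a time, in a fixed order. The determinant vanishes while some entry $y$ is being raised. At that step, $\sigma_y$ belongs to $J_0=[v_0-2r,v_0+2r]$. Each intermediate configuration has a law bounded by $C$ times the law of $V_{\Lambda_n}$. Therefore
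\begin{equation}
\PP(\sigma_x\in J_0\,|\,\cF)+\sum_{y\in\Lambda_n\setminus\{x\}}\PP(\sigma_y\in J_0,\ V_x\in J_0\,|\,\cF)\ge c .
\label{somesite}
\end{equation}

\emph{Step 4: the site $x$ can be tuned.} For $y\ne x$, fix all variables except $V_x$ and $V_y$. Write the restriction of $G$ to $\{x,y\}$ as $(V+m)^{-1}$. Then
\[
\sigma_y=-m_{yy}+\frac{m_{xy}^2}{V_x+m_{xx}},\qquad \left|\frac{d\sigma_y}{dV_x}\right|=\phi_y(x)^2 .
\]
If $m_{xy}\ne0$, the maps $V_x\mapsto\sigma_y$ and $V_y\mapsto\sigma_x$ are inverse to each other. If $m_{xy}=0$, then $\phi_y(x)=0$. In either case,
\[
\EE\big[\rho(\sigma_x)\one\{\sigma_x\in J_0\}\,\big|\,\cF\big]\ge\EE\big[\rho(\sigma_y)\,\phi_y(x)^2\,\one\{V_x\in J_0\}\,\big|\,\cF\big].
\]
On $J_0$ we have $\rho\ge w=\rho_0$. Eq.~\eqref{somesite} and the second bound of Eq.~\eqref{local} thus give $\PP(\sigma_x\in J_0|\cF)\ge c$. The first bound, with $\theta=-\frac12$, then gives
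\begin{equation}
\EE\big[w(\sigma_x)\one\{K_x\ge c\hat K\}\,\big|\,\cF\big]\ge c .
\label{tuned}
\end{equation}

Consequently
\[
\EE K_x^{2s}\le C\,\EE\hat K^{2s}\le C\,\EE[w(\sigma_x)K_x^{2s}].
\]
Both integrands on the left of Eq.~\eqref{T1} are at most $C\,\EE K_x^{2s}$, by Eqs.~\eqref{schur}, \eqref{averageY} and \eqref{neg}. This proves Eq.~\eqref{T1}. Finally, Eq.~\eqref{local} gives
\[
\PP(K_x>N^\epsilon T)\le\PP(\hat K>N^{\epsilon/2}T)+CN^{-\epsilon/4},
\]
and Eq.~\eqref{tuned} bounds the first term by $C\,\EE[w(\sigma_x)\one\{K_x>T\}]$. This proves Eq.~\eqref{T2}. \hfill$\square$

\section{Symmetry of the Inverse Participation Ratios}
\label{sec_ipr}

\subsection{Upper bound : proof of Theorem \ref{thm_upper}}

The spectral decomposition gives $|\psi_k(x)|\le|E-E_k|\,\|G(E)|x\rangle\|$. For $E_k\in I$, the set of $E\in I$ with $|E-E_k|\le1/N$ has length at least $1/N$. Averaging over this set, we obtain
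\begin{equation}
\sum_{E_k\in I}Y_q(\psi_k)\le n_*\,N^{1-2q}\sum_x\int_I\big\|G(E)|x\rangle\big\|^{2q}dE ,
\end{equation}
where $n_*$ is the largest number of eigenvalues within $1/N$ of a point of $I$.

Apply Eq.~\eqref{minami} to $O(N)$ intervals of length $4/N$. It shows that $\PP(n_*>\ln N)$ is smaller than any power of $1/N$. On that event the left side is at most $N^2$. Eqs.~\eqref{defZ} and \eqref{T1} now give
\[
\cS[Y_q]\le N^{1-2q+o(1)}\cS[Y_{1-q}]+1 .
\]
Since $\cS[Y_{1-q}]\ge\cN\ge1$, the theorem follows. \hfill$\square$

\subsection{An inequality between the I.P.R. and the small spacings}

For $\ell_0>0$, call an eigenvalue \emph{exceptional} if $g_k>\ell_0$ or if it lies within $\ell_0$ of an endpoint of $I$. Counting the first kind directly, and the second by Eq.~\eqref{minami}, gives
\begin{equation}
\cS[\one_{\rm exc}]\le|I|/\ell_0+1+CN\ell_0 .
\label{exc}
\end{equation}

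\begin{proposition}\label{prop_main}
Let $0<q<\frac12$, $0\le s\le q$ and $0<\delta\le\ell_0$. Then
\begin{equation}
Z_s\le C\left[\ell_0\delta^{-2q}+\left(\frac{\ell_0^2}\delta\right)^{1-2q}\right]\cS[Y_q]
+\frac{3\ell_0}\delta\,\cS\big[Y_{1-s}\one\{g\le10\delta\}\big]+\cS\big[Y_{1-s}\one_{\rm exc}\big],
\label{main}
\end{equation}
where $C$ depends only on $q$ and $r$.
\end{proposition}

\begin{proof}
Fix $x$ and everything except $V_x$. We split the integral $\int_Iw(\sigma)K^{2s}dE$ into four regions, each excluding the previous ones. Every bound is then summed over $x$ and averaged, using Eq.~\eqref{average}. Note that $K^{2s}\le K^{2q}$, since $K\ge1$.

(i) \emph{Either $\ell>\ell_0$, or $E$ is within $\ell_0$ of an endpoint of $I$.} Then $E$ is an exceptional eigenvalue of $H_{\sigma(E)}$. This region gives the last term of Eq.~\eqref{main}. In the other regions, the segment from $E$ to $e$ lies in $I$.

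(ii) \emph{Small weights: $K^2>r\delta/\ell_0^2$.} Here
\[
K^{2q}\le\left(\frac{\ell_0^2}{r\delta}\right)^{1-2q}K^{2(1-q)} .
\]
By Eq.~\eqref{averageY}, this region contributes at most $C(\ell_0^2/\delta)^{1-2q}\cS[Y_q]$. In the remaining regions, $K^2\ell^2/\delta\le r$ and $K^2\ell\le1$.

(iii) \emph{Wide crossings: $2t>\min(\delta,\ell)$.} Consider a cell $h$ that meets this region, and let $w_h$ be the supremum of $w(\sigma(E))$ on the intersection. There $K^2\le4b/\min(\delta,\ell)^2$. So the contribution of $h$ is at most
\[
w_h(4b)^q\int_0^{\ell_0}\min(\delta,\ell)^{-2q}d\ell\le Cw_h\,b^q\,\ell_0\delta^{-2q}.
\]
Take any $E$ in the intersection and move $E'$ from $E$ towards $e$. Since $b>0$, the value $v=\sigma(E')$ sweeps an interval of length $r$ with endpoint $\sigma(E)$. On this interval $\rho(v)\ge w(\sigma(E))$ by Eq.~\eqref{defw}, and $K(E')^{-2}\ge b/4$ by Lemma \ref{lem_cell}(c). As $dv=K^2dE'$, we get
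\[
\int_{h\cap I}\rho(\sigma)K^{2(1-q)}dE'\ge r\,w_h\,(b/4)^q .
\]
Summing over the cells, this region contributes at most $C\ell_0\delta^{-2q}\cS[Y_q]$.

(iv) \emph{Narrow crossings: $2t\le\min(\delta,\ell)$.} If $\ell\le2\delta$, Lemma \ref{lem_cell}(b) with $u=\ell$ gives $g(E)\le10\delta$. These points contribute at most $\cS[Y_{1-s}\one\{g\le10\delta\}]$.

If $\ell>2\delta$, consider the points $E'$ of the same cell with $u\in[\delta,2\delta]$. By Lemma \ref{lem_cell}(a) and (b), they satisfy
\[
|\sigma(E')-\sigma(E)|\le r,\qquad K(E')\ge K/2,\qquad g(E')\le10\delta .
\]
Hence
\[
w(\sigma(E))K(E)^{2s}\le\frac2\delta\int_{h\cap I}\rho(\sigma)K^{2s}\one\{g\le10\delta\}\,dE' .
\]
The relevant points $E$ of the cell have total length at most $\ell_0$. Summing over the cells, they contribute at most $(2\ell_0/\delta)\,\cS[Y_{1-s}\one\{g\le10\delta\}]$.
\end{proof}

The two error terms in Eq.~\eqref{main} no longer refer to a particular site. The sites that dominate $Y_{1-s}$ may be very rare, but after the sum over $x$ only the total $Y_{1-s}$ of each eigenvector appears. This is why ordinary level repulsion will suffice.

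\subsection{Lower bound : proof of Theorem \ref{thm_lower}}

We take $s=0$ for the first claim and $s=q$ for the second. In both cases $Y_{1-s}$ is self-averaging, since $Y_1=1$. For any set $B$ of eigenstates and any fixed $m$, H\"older's inequality gives
\begin{equation}
\overline{Y_{1-s}\one_B}\le N^{o(1)}\,\overline{Y_{1-s}}\,\left(\overline{\one_B}\right)^{1-1/m}.
\label{holder}
\end{equation}

Fix $\epsilon>0$ and put $10\delta=N^{-1-\epsilon}$. By level repulsion, $\overline{\one\{g\le10\delta\}}\le N^{-\epsilon-c}$ for some $c>0$. Choose
\[
\ell_0=N^{-1+\epsilon'},\qquad \epsilon'=\min(\epsilon,\,c/4,\,c_0/2).
\]
For $m$ large, Eq.~\eqref{holder} bounds the second term of Eq.~\eqref{main} by $N^{-c/2}\cS[Y_{1-s}]$. By Eqs.~\eqref{exc} and \eqref{dos}, $\overline{\one_{\rm exc}}\le N^{-\epsilon'+o(1)}$. So the third term is also smaller than $\cS[Y_{1-s}]$ by a power of $N$.

Since $Z_s\ge N^{-o(1)}\cS[Y_{1-s}]$ by Eq.~\eqref{T1}, both terms can be absorbed into the left side. What remains is
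\begin{equation}
\overline{Y_{1-s}}\le N^{2q-1+3\epsilon+o(1)}\,\overline{Y_q}.
\end{equation}
As $\epsilon$ is arbitrary, $s=0$ gives the first claim. The case $s=q$, combined with Theorem \ref{thm_upper}, gives the second. \hfill$\square$

\section{The energy scale of level repulsion}
\label{sec_scale}

We now prove Theorem \ref{thm_scale}, and then deduce Theorem \ref{thm_equiv}.

\subsection{Regular levels of the submatrices and the bound $\kappa_*\ge1$}

Fix $0<\epsilon<c_0/2$. By Eqs.~\eqref{g1}, \eqref{average} and \eqref{dos},
\[
\sum_x\int_I\EE\left[w(\sigma_x)\one\{K_x^2>N^{\gamma_1+\epsilon/2}\}\right]dE\le N^{1-c}|I| .
\]
Applying Eq.~\eqref{T2} with a sufficiently small exponent, we find $c_1>0$ such that
\begin{equation}
\sum_x\int_I\PP\left(K_x^2>N^{\gamma_1+\epsilon}\right)dE\le N^{1-c_1}|I| .
\label{Ktyp}
\end{equation}
Let $\lambda=N^{-1-\epsilon'}$ with $0<\epsilon'\le c_1/2$. Consider the pairs $(x,j)$ for which the eigenvalue $e_j$ of $H^{(x)}$ lies within $1/N$ of $I$. By interlacing, their expected number is at least $N(\cN-1)$. We call such a pair \emph{regular} if:
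\begin{itemize}
\item $e_j$ lies in $I$, at distance more than $N^{-1+c_0/2}$ from its endpoints;
\item no other $e_i$ lies within $\lambda$ of $e_j$;
\item there is $E_*$ with $0<|E_*-e_j|<\lambda/2$ and $K_x(E_*)^2\le N^{\gamma_1+\epsilon}$.
\end{itemize}
By Eq.~\eqref{minami}, on average at most $CN^{1+c_0/2}$ pairs violate the first condition, and at most $CN^3\lambda|I|$ violate the second. For each $x$, the pairs that violate only the third produce disjoint intervals of length $\lambda$ on which $K_x^2>N^{\gamma_1+\epsilon}$. By Eq.~\eqref{Ktyp}, their expected number is at most $N^{1-c_1}|I|/\lambda$. Altogether,
\begin{equation}
\EE\,\#\{\text{irregular pairs}\}\le N^{2-c}|I| .
\label{irregular}
\end{equation}

A regular pair has $b_j\le\lambda^2K_x(E_*)^2\le N^{\gamma_1-2+\epsilon}$. Also $\gamma_1\le1$, because for any $\eta>0$ the sites of weight below $N^{-1-\eta}$ carry a total weight of at most $N^{-\eta}$. The good eigenvalue provided by Lemma \ref{lem_detune} therefore lies in $I$. Since regularity does not depend on $V_x$, that lemma gives, for every $B>0$,
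\begin{equation}
\EE\,\#\{\text{regular pairs with }b_j\le B\}\le4\,\cS\big[\#\{x:|\psi(x)|^2\le CB\}\big].
\label{smallb}
\end{equation}
For $B=N^{\gamma_1-2+\epsilon}$, the left side counts all regular pairs, so it is at least $N\cN/2$. Comparing with Eq.~\eqref{g0}, we get $\gamma_0\ge2-\gamma_1-\epsilon$. This proves part (i).

\subsection{Case $\kappa>\kappa_*$}

Put $\delta=N^{-\kappa}$. In the previous subsection, choose $\epsilon<\kappa-\kappa_*$ and $\epsilon'<\kappa-1$, so that $\delta<\lambda/2$.

Suppose that $E\in I$ and that $H_{\sigma(E)}$ has another eigenvalue $E''$ within $\delta$ of $E$. By interlacing, some $e_j$ lies in the closed segment between them. We claim that if $(x,j)$ is regular, then
\begin{equation}
b_j\le9\,\delta^2N^{\gamma_1+\epsilon}.
\label{claimb}
\end{equation}
We may assume $b_j>0$. Then $E''\ne e_j$ by Eq.~\eqref{schur}, and $E''$ differs from the other $e_i$ by regularity. So $\sigma[E,E'']=0$. For $i\ne j$, the distance from $e_i$ to $E$ or to $E''$ is at least a third of its distance to $E_*$. Thus
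\[
\frac{b_j}{\delta^2}\le\frac{b_j}{|e_j-E|\,|e_j-E''|}=1+\sum_{i\ne j}\frac{b_i}{(e_i-E)(e_i-E'')}\le9K(E_*)^2,
\]
which proves the claim.

Each $e_j$ accounts for a set of energies $E$ of length at most $2\delta$. By Eqs.~\eqref{average} and \eqref{irregular},
\begin{equation}
\cS[\one\{g\le\delta\}]\le C\delta\left(N^{2-c}|I|+\EE\,\#\{\text{regular pairs satisfying Eq.~\eqref{claimb}}\}\right).
\label{gapbound}
\end{equation}
The right side of Eq.~\eqref{claimb} is at most $9N^{-\gamma_0-\epsilon}$. By Eqs.~\eqref{smallb} and \eqref{g0}, the last expectation is therefore at most $N^{1-c}\cN$. Dividing by $N\delta\,\cN$ and using Eq.~\eqref{dos} proves part (ii).

\subsection{Case $1<\kappa<\kappa_*$}

The bound $R(N^{-\kappa})\le N^{o(1)}$ follows from Eq.~\eqref{minami} with $m=2$ and from Eq.~\eqref{dos}. It remains to prove the lower bound.

First, $\gamma_1<1$. Indeed, if $\gamma_1=1$, then for every $\eta>0$ there are on average at least $N^{1-\eta}/2$ sites with $|\gamma(x)-1|\le\eta$. Eq.~\eqref{g0} then forces $\gamma_0=1$, which contradicts $\kappa_*>1$.

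Fix $0<\epsilon<\min(\kappa_*-\kappa,\,(1-\gamma_1)/2)$, and then a sufficiently small $\epsilon'>0$. Put
\[
10\delta=N^{-\kappa},\qquad\ell_0=N^{-1+\epsilon'},\qquad\lambda=N^{-1-2\epsilon'} .
\]
Consider the measure $w(\sigma_x(E))\,dE\,d\PP$ on $E\in I$, summed over $x$. Its total mass is $Z_0\ge N^{1-o(1)}|I|$. We discard five sets in turn, each of mass at most $N^{1-c}|I|$.
\begin{enumerate}
\item The set where $\ell>\ell_0$ or $E$ is within $\ell_0$ of an endpoint of $I$. It is controlled by Eq.~\eqref{exc}.
\item The set where $\ell\le2\delta$. By Eq.~\eqref{minami}, its mass is at most $CN^2\delta|I|$.
\item The set where another $e_i$ lies within $\lambda$ of $e$. By Eq.~\eqref{minami}, its mass is at most $C\ell_0N^3\lambda|I|$.
\item The set where $K^2\notin[N^{\gamma_1-\epsilon},N^{\gamma_1+\epsilon}]$. It is controlled by Eqs.~\eqref{g1} and \eqref{average}. Outside it, $K^2\ell\le1$.
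\item The set where $2t>\delta$. There $b=t^2K^2\ge cN^{-\gamma_0+\epsilon}$. As in region (iii) of Proposition \ref{prop_main}, a cell $h$ contributes at most $\ell_0w_h$. With probability at least $rw_h$ over $V_x$, the set $h\cap I$ contains an eigenvalue of weight at least $b/4$ at $x$. The total mass is thus at most
\[
(\ell_0/r)\,\cS\big[\#\{x:|\psi(x)|^2\ge cN^{-\gamma_0+\epsilon}\}\big].
\]
By Eq.~\eqref{g0}, this is at most $N^{1-c}|I|$ when $\epsilon'$ is small enough in terms of $\epsilon$.
\end{enumerate}
The remaining set has mass at least $Z_0/2$. For $E$ in it, take $E'$ in the same cell with $u\in[\delta,2\delta]$. Lemma \ref{lem_cell} gives $g(E')\le10\delta$ and
\[
|\sigma(E')-\sigma(E)|\le K^2(\delta+\ell_0+\ell_0^2/\lambda)\le3N^{\gamma_1+\epsilon-1+4\epsilon'}\le r .
\]
Hence $\rho(\sigma(E'))\ge w(\sigma(E))$. Comparing lengths cell by cell, we obtain
\[
\cS[\one\{g\le10\delta\}]\ge\frac\delta{\ell_0}\,\frac{Z_0}2 .
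\]
This means $R(N^{-\kappa})\ge N^{-\epsilon'-o(1)}$. Since $\epsilon'$ can be arbitrarily small, part (iii) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_equiv}}

Theorem \ref{thm_lower} gives (i)$\Rightarrow$(ii), the values $q=0,\frac12,1$ being trivial. Differentiating at $q=0$ gives (ii)$\Rightarrow$(iii).

For (iii)$\Rightarrow$(i), we check that the exponents $\gamma_0=\tau'(0)$ and $\gamma_1=\tau'(1)$ exist. For $\eta>0$, Markov's inequality bounds the left side of Eq.~\eqref{g0} by
\[
\sum_\pm N^{\tau(0)-\tau(\pm\eta)\pm\eta\gamma_0-\eta\epsilon+o(1)} .
\]
By differentiability, both exponents are negative for small $\eta$. The same argument at $q=1$ gives Eq.~\eqref{g1}. So $\kappa_*=1$, and Theorem \ref{thm_scale}(ii) is exactly Eq.~\eqref{LR}. \hfill$\square$

\section{The extremal role of Strong Multifractality}
\label{sec_strong}

The following consequences do not use self-averaging.

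\begin{corollary}\label{cor_strong}
Consider a model (A) or (C).

(i) If the levels repel, then $\overline{Y_q}\ge N^{1-2q-o(1)}$ for $0<q<\frac12$.

(ii) If $\overline{Y_p}=N^{o(1)}$ for all $\frac12<p<1$, then $\overline{Y_q}\le N^{1-2q+o(1)}$ for $0<q<\frac12$.

(iii) If both hypotheses hold, then $D(q)$ exists and equals $D^{\rm str}(q)$ for every $q>0$, $q\ne1$.

(iv) Suppose that Eq.~\eqref{linear} holds for $q>0$, with $0<q_c<1$. Then $q_c\le\frac12$, with equality if the levels repel. If Eq.~\eqref{linear} also holds for small negative $q$, then Theorem \ref{thm_scale} applies with $\kappa_*=1/(2q_c)$.
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{thm_lower} and \ref{thm_upper}. In (iii), the value $q=\frac12$ follows from the monotonicity of $Y_q$. For $q>1$ we have $Y_q\le1$, and H\"older's inequality gives $1\le(\overline{Y_{3/4}})^\theta(\overline{Y_q})^{1-\theta}$ for some $\theta\in(0,1)$. Hence $\overline{Y_q}=N^{o(1)}$.

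For (iv), take $0<q<\min(q_c,1-q_c)$. Theorem \ref{thm_upper} gives $1-q/q_c\le1-2q$, and part (i) gives the reverse inequality when the levels repel. The last claim follows from $\tau'(0)=1/q_c$ and $\tau'(1)=0$, as in the proof of Theorem \ref{thm_equiv}.
\end{proof}

Part (iv) shows that, within the families (A) and (C), the endpoint found in \cite{monthus} is forced. A phase with the linear spectrum cannot go beyond $q_c=\frac12$ while keeping $q_c<1$, and only this value is compatible with level repulsion.

As an example where both hypotheses of (iii) can be checked, take model (C) with a real symmetric matrix $A_{xy}=\xi_{xy}/N$. Let the $\xi_{xy}$, $x\le y$, be independent copies of a centred bounded variable with a bounded density. This is a version of the critical Rosenzweig--Porter ensemble \cite{kkca}.

Here $\EE[b_j|H^{(x)}]\le CN^{-2}$. In $K_x^2$, separate the terms with $|e_j-E|\le1/N$ from the others. Subadditivity, Jensen's inequality and Eq.~\eqref{minami} then give $\EE K_x^{2s}\le C$ for $s<\frac12$. So $\overline{Y_{1-s}}=N^{o(1)}$, and Eq.~\eqref{g1} holds with $\gamma_1=0$. Given $H^{(x)}$, the variable $N\langle u_j|a\rangle$ has a density bounded by $\sqrt2$ times the bound on the density of $\xi$ \cite{rv}. Thus Eq.~\eqref{claimb} has conditional probability at most $CN^{1+\epsilon/2}\delta$. The derivation of Eq.~\eqref{gapbound} used only $\gamma_1$ and $\kappa>1$. Taking $\epsilon<\kappa-1$ there shows that the levels repel.

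\section{Conclusion}
\label{sec_conclusion}

For the Anderson models (A) and the Cauchy models (C), we have followed the motion of one level under a change of one site energy. This gave an unconditional inequality between $\overline{Y_q}$ and $\overline{Y_{1-q}}$, and it identified Strong Multifractality as the lowest spectrum $D(q)$ compatible with level repulsion.

When the exponents $\gamma_0$ and $\gamma_1$ exist, repulsion sets in at the scale $N^{-(\gamma_0+\gamma_1)/2+o(1)}$. When the I.P.R. are self-averaging and $\tau$ is regular as in Theorem \ref{thm_equiv}, the symmetry on $0\le q\le1$ is equivalent to level repulsion. It then follows from the single relation $\tau'(0)+\tau'(1)=2$.

Two problems remain open. The first is to establish these hypotheses at the mobility edge of the finite-dimensional Anderson model. The second is to treat the pairs $q<0$ and $1-q>1$, where the nodes of the eigenvectors have to be controlled.

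\end{document}
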